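# A short proof of the uniform almost sure rate of kernel regression for spatial functional random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, be a stationary, polynomially mixing field, with $X_{\mathbf i}$ in a semi-metric space and $Y_{\mathbf i}$ bounded. We give an elementary proof of the uniform almost sure rate stated by Dabo-Niang, Rachdi and Yao for the kernel estimate of a Lipschitz regression function. Our local dependence, covering and bandwidth conditions follow from theirs. The kernel is Lipschitz, supported in $[0,1]$ and nondegenerate, and the rate involves a lower bound for the small ball probabilities. Examples show that the printed statement fails without restrictions of these two kinds. Coupling and Bernstein's inequality are replaced by two applications of Markov's inequality.

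## 1. Introduction

When curves are recorded at the sites of a lattice, a real response can be regressed on them by the functional Nadaraya–Watson estimate (see Ferraty and Vieu [6]). Dabo-Niang, Rachdi and Yao [2] studied this estimate under polynomial spatial mixing. Their main result, Theorem 10, gives the same uniform almost sure rate as for independent data.

Their argument follows Tran [9] and Carbon, Tran and Wu [1]. It bounds the variance through an $L^p$ covariance inequality, couples block sums with independent variables, applies Bernstein's inequality, and treats two mixing regimes separately.

Other exponential inequalities exist for random fields. Valenzuela-Domínguez, Krebs and Franke [10] avoid coupling by iterating the inequalities of Davydov and Hölder. Their bound raises the mixing coefficient to a very small power, and they apply it to exponential mixing. Krebs [7] studies functional kernel regression on lattices, and his inequalities for mixing fields also assume exponential decay. The work closest in method to this note is that of Dedecker, Gouëzel and Merlevède [3] and Dedecker and Merlevède [4]. For sequences, they replace the coupling of Rio [8] by a martingale approximation of block sums, and they need only coefficients involving two future variables.

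We borrow their idea of conditioning on earlier blocks, and use it in the classical exponential martingale: the exponential of each block sum is divided by its conditional expectation. The product of these ratios has mean one whatever the dependence. Mixing then serves to bound the mean of a single remainder, which is the same for all sub-rectangles of a box. This gives a self-contained proof of Theorem 10 of [2], with the two necessary clarifications of its statement explained in Remark 3. It also closes a gap in the original argument (Remark 5).

Section 2 fixes the model and Section 3 states the results. Section 4 compares the two arguments. The proofs are in the Appendix.

## 2. General setting

Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, be strictly stationary, each $Z_{\mathbf i}$ having the law of $Z=(X,Y)$. The variable $Y$ is real and bounded. The variable $X$ takes values in a separable semi-metric space $(\mathcal E,d)$, so $d$ is symmetric and satisfies the triangle inequality. We fix a set $\mathcal C\subset\mathcal E$, write $B(x,h)$ for the open ball, and put $p_h^x=P(X\in B(x,h))$.

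The field is observed on $I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}$, which has $\hat n=n_1\cdots n_N$ sites. "Large $\mathbf n$" and "$\mathbf n\to\infty$" refer to $\min_k n_k$, and assumptions involving $\mathbf n$ are required only for large $\mathbf n$. The lattice carries the maximum norm. The notation $U\lesssim V$ means $U\le CV$, where $C$ is a deterministic constant that does not depend on $\mathbf n$, on the sites, or on the point of $\mathcal C$.

### 2.1. The kernel regression estimator

For bandwidths $h_{\mathbf n}\to0$, the estimate of $r(x)=E(Y\mid X=x)$ is
$$
r_{\mathbf n}(x)=\frac{\sum_{\mathbf i\in I_{\mathbf n}}Y_{\mathbf i}\,K(d(X_{\mathbf i},x)/h_{\mathbf n})}{\sum_{\mathbf i\in I_{\mathbf n}}K(d(X_{\mathbf i},x)/h_{\mathbf n})}.
$$
It is replaced by the sample mean of the $Y_{\mathbf i}$ when the denominator vanishes. We assume no regularity of $\mathbf n\mapsto h_{\mathbf n}$ and no relation between the sides of $I_{\mathbf n}$.

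### 2.2. Spatial dependence measures

For disjoint finite sets of sites $S,S'$, let $\alpha(S,S')$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over $A\in\sigma(Z_{\mathbf i}:\mathbf i\in S)$ and $A'\in\sigma(Z_{\mathbf i}:\mathbf i\in S')$.

**A1 (mixing).** There are $\theta\ge2N$ and $b\ge0$ such that
$$
\alpha(S,S')\lesssim |S'|^b\operatorname{dist}(S,S')^{-\theta}\qquad\text{whenever }|S|\le2 .
$$

**A2 (local dependence).** For $x\in\mathcal C$ and $\mathbf i\ne\mathbf j$,
$$
P\big(X_{\mathbf i},X_{\mathbf j}\in B(x,h_{\mathbf n})\big)\lesssim (p^x_{h_{\mathbf n}})^{\theta/(\theta-N)} .
$$

### 2.3. Assumption on the kernel

**A3.** The kernel $K:[0,\infty)\to[0,\infty)$ is Lipschitz, vanishes on $[1,\infty)$, and is nondegenerate in the sense that
$$
p^x_{2h_{\mathbf n}}\lesssim EK(d(X,x)/h_{\mathbf n}),\qquad x\in\mathcal C .
$$

## 3. Main results

Let $\Gamma_{\mathbf n}\in(0,1]$ and $\beta>0$, and put
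$$
\varepsilon_{\mathbf n}=\Big(\frac{\log\hat n}{\hat n\,\Gamma_{\mathbf n}}\Big)^{1/2}.
$$

**A4.** We have $\Gamma_{\mathbf n}\lesssim p^x_{h_{\mathbf n}}$ for $x\in\mathcal C$, and $\mathcal C$ is covered by at most $\hat n^\beta$ balls of radius $h_{\mathbf n}\varepsilon_{\mathbf n}$.

**A5.** $\hat n^{1+\beta+b}\,\varepsilon_{\mathbf n}^{\theta/N-1}\lesssim1$.

**Theorem 1.** *If $Y$ is bounded, $r$ is Lipschitz and A1–A5 hold, then, as $\mathbf n\to\infty$,*
$$
\sup_{x\in\mathcal C}|r_{\mathbf n}(x)-r(x)|=O\Big(h_{\mathbf n}+\sqrt{\frac{\log\hat n}{\hat n\,\Gamma_{\mathbf n}}}\Big)\qquad a.s. \tag{3.1}
$$

The next statement is Theorem 10 of [2], in both of its mixing regimes. Put $g(\mathbf n)=\prod_k(\log n_k)(\log\log n_k)^{1+\eta}$ with $\eta>0$.

**Corollary 2.** *Let $Y$ be bounded, $r$ Lipschitz and $\Gamma_{\mathbf n}=\inf_{x\in\mathcal C}p^x_{h_{\mathbf n}}>0$. Then (3.1) holds under the following conditions.*

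1. *For some $\delta\in(0,1]$, all $x\in\mathcal C$ and all $\mathbf i\ne\mathbf j$, we have $P(X_{\mathbf i},X_{\mathbf j}\in B(x,h_{\mathbf n}))=(p^x_{h_{\mathbf n}})^{1+\delta}$.*

2. *$K$ is Lipschitz on $[0,\infty)$ and satisfies condition $HK_1$ of [2], uniformly on $\mathcal C$. That is, either $K$ lies between two positive multiples of $1_{[0,1]}$, or $K$ has support $[0,1]$, its derivative there lies between two negative constants, and for some $c,s_0>0$,*
$$\int_0^s p^x_z\,dz>c\,s\,p^x_s\qquad(x\in\mathcal C,\ 0<s<s_0).$$

3. *$\mathcal C$ is covered by $\hat n^\beta$ balls of radius at most $h_{\mathbf n}^\kappa\varepsilon_{\mathbf n}$, where $\kappa>1$.*

4. *We have $\alpha(S,S')\lesssim\chi(|S|,|S'|)\operatorname{dist}(S,S')^{-\theta}$, and one of the following holds:*
   - *$\chi(l,l')\lesssim\min(l,l')$, $\ \tau:=\theta-2N(\beta+2)>0$, and*
   $$\hat n\,(\Gamma_{\mathbf n}/\log\hat n)^{(\theta-2N)/\tau}g(\mathbf n)^{-2N/\tau}\to\infty;$$
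   - *$\chi(l,l')\lesssim(l+l'+1)^{\tilde\beta}$ with $\tilde\beta\ge1$, $\ \tau:=\theta-N(3+2\beta+2\tilde\beta)>0$, and*
   $$\hat n\,(\Gamma_{\mathbf n}/\log\hat n)^{(\theta-N)/\tau}g(\mathbf n)^{-2N/\tau}\to\infty.$$

**Remark 3.** The wording of [2] differs in two places, and in each the literal version is false. Both examples below use $N=1$, independent observations, a finite set $\mathcal C$ and $h_n=n^{-1/4}$. Conditions 1, 3 and 4 then hold with $\delta=1$ and $\theta$ large, and the printed rate is $O(n^{-1/4})$.

(a) In [2], $\Gamma_{\mathbf n}$ is printed as a supremum over $\mathcal C$. Take $X$ with density $3x^2$ on $[0,1]$, $Y$ an independent fair sign, $K(s)=2(1-s)_+$ and $\mathcal C=\{0,1\}$. The supremum is of order $h_n$. But with probability tending to one, $r_n(0)$ is a weighted mean of at most $2n^{1/4}$ signs, so its variance given the $X_i$ is at least $n^{-1/4}/2$. By the Paley–Zygmund inequality, $|r_n(0)|\gtrsim n^{-1/8}$ with probability bounded away from zero. When the supremum and infimum are comparable, Theorem 1 allows either.

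(b) Section 2 of [2] introduces $HK_1$ as a standing assumption, while Theorem 10 says that the Lipschitz condition replaces it. The Lipschitz condition alone is not enough. Take $K(s)=(1+s)^{-2}$, $Y=X$ uniform on $[0,1]$ and $\mathcal C=\{0\}$. Then $EK(X/h)\sim h$ and $E[XK(X/h)]\sim h^2\log(1/h)$. Chebyshev's inequality gives $r_n(0)\sim h_n\log(1/h_n)$ in probability, whereas $r(0)=0$.

## 4. Conclusion and discussion

The proof keeps Tran's checkerboard of blocks, a finite net and the Borel–Cantelli lemma. It does without the coupling lemma, Bernstein's inequality and the $L^p$ covariance inequality. The variance bound takes a few lines. Incomplete blocks need no separate treatment, and one computation covers both mixing regimes. The mixing assumption is used only when one of the two sets has at most two sites, and the factor $g$ disappears.

Condition 1 is an equality, as in [2]. If it is weakened to an inequality, A2 still holds provided $\theta\ge N(1+1/\delta)$. This includes the range covered by the variance argument in Lemma 3 of [2], which needs an exponent $a$ with $N/\theta<a<\delta/2$.

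We do not treat unbounded responses, or the in-probability statements of [2], which have other bandwidth conditions.

## 5. Appendix

We use one classical fact about mixing (see [8]), and include its proof. Let $|U|\le1$ be a function of $(Z_{\mathbf i})_{\mathbf i\in S}$, let $\mathcal F=\sigma(Z_{\mathbf i}:\mathbf i\in S')$, and let $A=\{E(U\mid\mathcal F)>EU\}$. Then
$$
E|E(U\mid\mathcal F)-EU|=2\operatorname{Cov}(U,1_A)=2\int_{-1}^1\operatorname{Cov}(1_{\{U>s\}},1_A)\,ds\le4\alpha(S,S'). \tag{5.1}
$$
In particular, $|\operatorname{Cov}(U,V)|\le4\alpha(S,S')$ for every $\mathcal F$-measurable $V$ with $|V|\le1$.

**Lemma 4.** *Let $D$ be a set of $M$ sites, $q\ge1$ an integer and $\lambda=q^{-N}$. Let $\bar\alpha$ bound $\alpha(S,S')$ for all $S,S'\subset D$ with $|S|\le2$ and $\operatorname{dist}(S,S')\ge q$. For a measurable $f$ with values in $[0,1]$, put*
$$
\zeta_{\mathbf i}=f(Z_{\mathbf i})-Ef(Z),\qquad v(f)=\sum_{\|\mathbf j\|<q}|E\zeta_{\mathbf 0}\zeta_{\mathbf j}| .
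$$
*Then, for every family $\mathcal I$ of subsets of $D$ and every $u>0$,*
$$
P\Big(\max_{I\in\mathcal I}\Big|\sum_{\mathbf i\in I}\zeta_{\mathbf i}\Big|>\lambda Mv(f)+\frac{(2^N+1)u}{\lambda}\Big)\le2^{N+1}|\mathcal I|e^{-u}+\frac{8\lambda M\bar\alpha}{u}.
$$

**Proof.** Cut $D$ into the blocks $Q=D\cap(q\mathbf z+\{0,\dots,q-1\}^N)$, $\mathbf z\in\mathbb Z^N$, and colour each block by $\mathbf z$ modulo 2. Distinct blocks of one colour are at distance more than $q$. Order the nonempty blocks, and let $E_Q$ denote conditional expectation given the observations in the earlier blocks of the same colour as $Q$.

Fix $I\in\mathcal I$ and a sign, and put $U_Q=\pm\lambda\sum_{\mathbf i\in Q\cap I}\zeta_{\mathbf i}$, so that $|U_Q|\le1$. By successive conditioning, the product of the ratios $e^{U_Q}/E_Qe^{U_Q}$ over one colour has mean one. By Markov's inequality, outside an event of probability at most $2^Ne^{-u}$, none of these $2^N$ products exceeds $e^u$. In that case, since $\log y\le y-1$ and $e^s\le1+s+s^2$ for $|s|\le1$,
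$$
\sum_QU_Q-2^Nu\le\sum_Q\log E_Qe^{U_Q}\le\sum_QE_Q(U_Q+U_Q^2)\le\lambda^2Mv(f)+R,
$$
where
$$
R=\sum_Q\Big(\lambda\sum_{\mathbf i\in Q}|E_Q\zeta_{\mathbf i}|+\lambda^2\sum_{\mathbf i,\mathbf j\in Q}\big|E_Q(\zeta_{\mathbf i}\zeta_{\mathbf j})-E(\zeta_{\mathbf i}\zeta_{\mathbf j})\big|\Big).
$$
The variable $R$ depends neither on $I$ nor on the sign. By (5.1),
$$ER\le4\bar\alpha(\lambda M+\lambda^2q^NM)=8\lambda M\bar\alpha,$$
so $P(R>u)\le8\lambda M\bar\alpha/u$. A union bound over $I$ and the sign finishes the proof. ∎

### 5.1. Proof of Theorem 1

After an affine change of $Y$ and a rescaling of $K$, we may assume that $0\le Y\le1$ and that $K$ is 1-Lipschitz. Let $\Delta(s)=(1-s)_+$. Since $K$ vanishes on $[1,\infty)$,
$$
|K(s)-K(s')|\le|\Delta(s)-\Delta(s')|,\qquad K\le\Delta\le1_{[0,1)} .
$$
Write $K_{x,h}=K(d(X,x)/h)$ and $\Delta_{x,h}=\Delta(d(X,x)/h)$, regarded as functions of $Z$. For any function $f$ of $Z$, put $P_{\mathbf n}f=\hat n^{-1}\sum_{\mathbf i\in I_{\mathbf n}}f(Z_{\mathbf i})$.

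By A5, $\varepsilon_{\mathbf n}\lesssim\hat n^{-N/\theta}$. We consider only $\mathbf n$ large enough that the assumptions hold and $0<\varepsilon_{\mathbf n}\le1/2$.

**Step 1: reduction to finitely many functions.** We group sample sizes dyadically, as is usual for results uniform in the bandwidth (compare Einmahl and Mason [5]), and then use a standard bracketing argument.

Round each $n_k$ up to a power of two. This gives a box $D\supset I_{\mathbf n}$ with $M\le2^N\hat n$ sites. Let $q$ be the least power of two such that $\lambda=q^{-N}\le\varepsilon_{\mathbf n}$, so that $\varepsilon_{\mathbf n}\le2^N\lambda$. Call the set $G$ of all $\mathbf n$ with a given pair $(D,q)$ a *class*. Since $G\subset D$, we have $|G|\le M$. No constant below depends on the class.

Fix a class $G$. For $t\in\mathcal C$ and $h=h_{\mathbf n}$ with $\mathbf n\in G$, assumptions A3 and A4 give
$$
\frac{\log M}{M\lambda^2}\lesssim p^t_{2h}\lesssim EK_{t,h}\le E\Delta_{t,h}\le p^t_h\le1. \tag{5.2}
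$$

Among the covers given by A4 for $\mathbf n\in G$, take one of smallest radius. Choose a point of $\mathcal C$ in each of its balls that meets $\mathcal C$. This gives $T\subset\mathcal C$ with $|T|\le M^\beta$, such that each $x\in\mathcal C$ has a point $t\in T$ with
$$
d(x,t)\le2\varepsilon_{\mathbf n}h_{\mathbf n}\le h_{\mathbf n}\qquad\text{for all }\mathbf n\in G. \tag{5.3}
$$

For each $t\in T$, sort the bandwidths $h\in\{h_{\mathbf n}:\mathbf n\in G\}$ into *cells* according to the integer part of $\lambda^{-1}\log E\Delta_{t,h}$. By (5.2), $1/M\lesssim E\Delta_{t,h}\le1$. Hence there are $\lesssim M^\beta\lambda^{-1}\log M$ cells in all. For a cell with smallest bandwidth $h^-$ and largest bandwidth $h^+$, put
$$
k=K_{t,h^+},\qquad m=Ek,\qquad w=\tfrac12\big(\Delta_{t,h^+}-\Delta_{t,h^-}+\lambda1_{\{d(X,t)<2h^+\}}\big).
$$
Then $0\le w\le1$. Since $E\Delta_{t,h^-}\ge e^{-\lambda}E\Delta_{t,h^+}$, (5.2) gives $Ew\lesssim\lambda m$. If $x$ and $t$ are as in (5.3) and $h=h_{\mathbf n}$ lies in this cell, then
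$$
|K_{x,h}-k|\le\frac{d(x,t)}{h}1_{\{d(X,t)<2h\}}+\Delta_{t,h^+}-\Delta_{t,h}\lesssim w. \tag{5.4}
$$

**Step 2: each $f\in\{k,Yk,w\}$ satisfies $v(f)\lesssim m$.** For $w$, the Cauchy–Schwarz inequality gives $v(w)\le(2q)^NEw\lesssim m$.

For $k$ and $Yk$, put $p=p^t_{h^+}$. The variance is at most $p$. At a lag $\mathbf j\neq\mathbf 0$, the covariance is $O(p^{\theta/(\theta-N)})$ by A2 and $\theta\ge2N$. It is also $O(\|\mathbf j\|^{-\theta})$ by A1 and (5.1). Splitting the sum at $\|\mathbf j\|=J:=p^{-1/(\theta-N)}$ gives
$$
v(f)\lesssim p+J^Np^{\theta/(\theta-N)}+J^{N-\theta}=3p\lesssim m .
$$

**Step 3: the almost sure bound.** Apply Lemma 4 to the three functions of every cell, with
$$\mathcal I=\{I_{\mathbf n}:\mathbf n\in G\},\qquad u=(\beta+2)\log M,\qquad \bar\alpha\lesssim M^b\lambda^{\theta/N}.$$
Using Step 2 and (5.2), we obtain
$$
|P_{\mathbf n}f-Ef|\lesssim\lambda m+\frac{\log M}{M\lambda}\lesssim\lambda m\qquad(\mathbf n\in G,\ f\in\{k,Yk,w\}) \tag{5.5}
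$$
in all cells, outside an event whose probability is at most a constant times
$$
\frac{M^\beta\log M}{\lambda}\Big(M^{-\beta-1}+\frac{M^{1+b}\lambda^{1+\theta/N}}{\log M}\Big)
=\lambda\Big(\frac{\log M}{M\lambda^2}+M^{1+\beta+b}\lambda^{\theta/N-1}\Big)\lesssim\lambda .
$$
The last inequality follows from (5.2) and A5.

For a given box $D$, the values of $\lambda$ that occur are distinct powers of $2^{-N}$, all $\lesssim M^{-N/\theta}$. Their sum is therefore $\lesssim M^{-N/\theta}$. Moreover,
$$\sum_DM^{-N/\theta}\le\Big(\sum_{l\ge0}2^{-lN/\theta}\Big)^N<\infty.$$
By the Borel–Cantelli lemma, almost surely (5.5) holds in all but finitely many classes. Each class is finite, so (5.5) holds for all large $\mathbf n$.

**Step 4: conclusion.** Take such an $\mathbf n$ and any $x\in\mathcal C$. Put $h=h_{\mathbf n}$ and choose the cell as in (5.4). For $V=1$ and $V=Y$, (5.4) and (5.5) give
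$$
|P_{\mathbf n}(VK_{x,h})-E(VK_{x,h})|\lesssim|P_{\mathbf n}(Vk)-E(Vk)|+P_{\mathbf n}w+Ew\lesssim\lambda m .
$$
Also $EK_{x,h}=m(1+O(\lambda))$ by (5.4). Since $\lambda\le\varepsilon_{\mathbf n}\to0$, the denominator of $r_{\mathbf n}(x)$ is eventually positive for all $x\in\mathcal C$. Uniformly in $x$,
$$
r_{\mathbf n}(x)=\frac{E(YK_{x,h})}{EK_{x,h}}+O(\varepsilon_{\mathbf n})=\frac{E(r(X)K_{x,h})}{EK_{x,h}}+O(\varepsilon_{\mathbf n}).
$$
The last ratio is an average of $r$ over $B(x,h)$, so it equals $r(x)+O(h)$. ∎

### 5.2. Proof of Corollary 2

We check A1–A5. Condition 4 gives A1 with $\theta>2N$, taking $b=0$ in the first regime and $b=\tilde\beta$ in the second. Condition 3 gives A4 once $h_{\mathbf n}\le1$.

For A2, let $\|\mathbf i-\mathbf j\|\to\infty$ in condition 1. By mixing, the common value of the probabilities there is $(p^x_{h_{\mathbf n}})^2$, and $2\ge\theta/(\theta-N)$.

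For A3, a Lipschitz kernel cannot jump at 1, so the second alternative of condition 2 holds, necessarily with $c<1$. With $a=1-c/2$,
$$
c\,s\,p^x_s\le\int_0^sp^x_z\,dz\le s\,p^x_{as}+\tfrac c2\,s\,p^x_s .
$$
Thus $p^x_s\le(2/c)\,p^x_{as}$. Iterating a fixed number of times gives, for small $h$,
$$p^x_{2h}\lesssim p^x_{h/2}\le EK(d(X,x)/h)/K(1/2).$$

For A5, substitute $\Gamma_{\mathbf n}/\log\hat n=(\hat n\varepsilon_{\mathbf n}^2)^{-1}$ in condition 4 and raise to the power $-\tau/(2N)$. The two regimes become, respectively,
$$
\hat n^{1+\beta}\varepsilon_{\mathbf n}^{\theta/N-2}g(\mathbf n)\to0,\qquad
\hat n^{1+\beta+\tilde\beta}\varepsilon_{\mathbf n}^{\theta/N-1}g(\mathbf n)\to0 .
$$
Each implies $\varepsilon_{\mathbf n}\to0$ and A5. ∎

**Remark 5.** Inequality (6.8) of [2] bounds the sum over a block of side $q$ by $Cq^N/\hat n$. The summands there are normalized by $\hat n\,EK_{x,h}$, so a factor of order $1/p_h^x$ is missing. Once it is restored, that argument needs at least
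$$
\sum_{\mathbf n\text{ large}}\hat n^{1+\beta+b}\,\varepsilon_{\mathbf n}^{1+\theta/N}/\log\hat n<\infty,
$$
which condition 4 does not guarantee. Under this extra assumption our proof is shorter still: take $G=\{\mathbf n\}$, $D=I_{\mathbf n}$ and $h^-=h^+$. The classes and cells of Step 1 serve only to reach the bandwidth conditions actually stated in [2].
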